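# μ-SYNTHESIS WITH TWO SCALAR BLOCKS AND REAL CONTROLLERS IS NP-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that μ-synthesis over real linear time-invariant controllers of unrestricted order is NP-hard for plants with two controls, two measurements, and two scalar uncertainty blocks. Approximating the optimal value within any constant factor is NP-hard as well. Both statements extend to every fixed block structure other than a single full block. For two complex scalar blocks we also obtain two positive results. A controller and a scaling that are jointly critical with respect to perturbations of all orders are globally optimal if the off-diagonal entries of the closed loop have no common unstable zero. Real controllers perform as well as complex ones if the plant has at most one real unstable zero, whereas with two such zeros they can be arbitrarily worse.

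**Key words.** μ-synthesis, scaled $H_\infty$-synthesis, nonconvex eigenvalue optimization, NP-hardness, parity interlacing

**AMS subject classifications.** 93B36, 90C26, 68Q17, 30E05

## 1. Introduction.

Robust control is a major source of nonconvex eigenvalue programs. In μ-synthesis [8, 14] one looks for a controller that tolerates the largest block diagonal perturbation. The usual approach minimizes a closed-loop $H_\infty$-norm over the controller and a frequency-dependent scaling. Alternating between these two variables, known as D-K iteration, may stall at noncritical points [11]. Apkarian, Noll, and Prot [3] advocate joint minimization instead. Their bundle method applies to infinite maxima of eigenvalue functions, admits scalings among the decision variables, and has critical accumulation points under suitable hypotheses. This leaves open whether an efficient method could offer a global guarantee once the order of the controller is free.

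The hardness results known to us do not settle this for a fixed uncertainty structure. They either let the number of blocks grow, so that evaluating the objective is already hard [6, 17], or restrict the controller [5, 13]. On the other side, synthesis is convex for one complex full block [9] and for uncertainty of rank one [15].

The first case in between has two scalar blocks. It describes robust performance of a scalar channel under one scalar perturbation, and its objective is easy to evaluate [8]. Together with the $2\times2$ spectral Nevanlinna–Pick problem, it has long served as a test case for the theory; see [4, 1, 2, 7] and the survey [21].

Our main result is that this case is NP-hard, even to approximate. We construct plants with the following gap. Either some controller and scaling achieve a norm below 1, or every controller is destabilized by a very small constant perturbation $\delta I$ with $\delta$ real. Deciding which alternative holds solves an instance of PARTITION. Every fixed block structure other than a single full block then inherits the hardness, including two real parameters, or one real parameter and a performance channel. For complex structures this completes the classification: one full block is convex, and everything else is NP-hard.

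The interpolation theory just quoted works with complex analytic functions, and our proof depends on the controller having *real* coefficients. If an off-diagonal entry of a real closed loop must change sign between two real zeros of the plant, then it vanishes in between. At that point the closed loop is triangular, so its eigenvalues are real. The location of the point is left to the controller, and we use this freedom to encode a binary choice. The sign obstruction is a relative of the parity interlacing property of Youla, Bongiorno, and Lu [20].

Section 2 fixes the setting. The reduction occupies sections 3 and 4, and the main theorem is stated in section 5. The remaining sections concern two complex scalar blocks. Section 6 shows that criticality with respect to perturbations of all orders implies global optimality when the off-diagonal entries have no common unstable zero. Section 7 shows that the real and complex optimal values agree for plants with at most one real unstable zero. Two examples in section 8 show that neither hypothesis can be omitted.

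**Notation.** We write $\mathbb D$ for the open unit disk, $\mathbb T$ for its boundary, and $A^*$ for the conjugate transpose. Matrices carry the spectral norm, and $\|\cdot\|_\infty$ is its supremum over $\mathbb T$. For a polynomial $p$, $\|p\|_1$ is the sum of the moduli of its coefficients. We put $M^\sharp(z)=\overline{M(\bar z)}$, with entrywise conjugation.

## 2. Elements from robust control.

We work in discrete time, with $z$ the unit delay. Let $\mathcal R$ be the ring of real rational functions without poles in $\overline{\mathbb D}$, and $\mathcal R_{\mathbb C}$ its analogue with complex coefficients. Their *units* are the elements without zeros in $\overline{\mathbb D}$. Congruences refer to these rings.

For a plant with two controls and two measurements, the Youla parametrization [18] describes the nominally stable closed loops as

$$M=R+UKV,\qquad K\in\mathcal R^{2\times2},\tag{1}$$

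where $R\in\mathcal R^{m\times m}$, $U\in\mathcal R^{m\times2}$, $V\in\mathcal R^{2\times m}$. Every such triple occurs. Indeed, the stabilizing controllers of the plant $\begin{bmatrix}R&U\\V&0\end{bmatrix}$ are exactly the stable $K$, and its closed loop is (1).

A *block structure* $\mathbf\Delta$ is the set of block diagonal $m\times m$ matrices with square blocks of prescribed sizes and types. Each block is real or complex, and either full or a multiple of the identity. Blocks of size 1 count as full. The structured singular value and its peak are

$$\mu_{\mathbf\Delta}(A)=\big(\inf\{\|\Delta\|:\Delta\in\mathbf\Delta,\ \det(I-A\Delta)=0\}\big)^{-1},\qquad \|M\|_{\mathbf\Delta}=\sup_{|z|\le1}\mu_{\mathbf\Delta}(M(z)).$$

The supremum may be restricted to $\mathbb T$, by the argument principle applied to $\det(I-sM(z)\Delta)$, $0\le s\le1$. The synthesis problem is to compute

$$\gamma_{\mathbb R}(\mathbf\Delta)=\inf\{\|R+UKV\|_{\mathbf\Delta}:K\in\mathcal R^{2\times2}\}.$$

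We write $\gamma_{\mathbb C}(\mathbf\Delta)$ for the infimum over $\mathcal R_{\mathbb C}^{2\times2}$.

Except in Corollary 9 we take $m=2$ and write

$$M=\begin{bmatrix}a&b\\c&e\end{bmatrix}.$$

Let $\mathbf D$ be the structure of complex diagonal matrices. The cost function of joint minimization is

$$\Phi(d,K)=\|D(R+UKV)D^{-1}\|_\infty,\qquad D=\operatorname{diag}(d,1),\quad d\text{ a unit}.$$

Its square is an infinite maximum of eigenvalue functions of the kind treated in [3, section 9]. Since $D$ commutes with diagonal matrices,

$$\|M\|_{\mathbb RI}\le\|M\|_{\mathbf D}\le\Phi(d,K).\tag{2}$$

Here $\mu_{\mathbb RI}(A)$ is the largest modulus of a real eigenvalue of $A$, or 0 if there is none.

We need a classical fact on interpolation by units [20, 18].

**LEMMA 1.** *Let $Z$ be the set of zeros in $\overline{\mathbb D}$ of a nonzero $S\in\mathcal R$. Let $\varphi$ be a real rational function with neither zeros nor poles in $Z$. Then there is a unit $u\in\mathcal R_{\mathbb C}$ such that $(u-\varphi)/S$ has no poles in $Z$. If $\varphi$ has constant sign on $Z\cap\mathbb R$, then $u$ can be chosen in $\mathcal R$.*

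*Proof.* Choose a branch of $\log\varphi$ at each point of $Z$, and let the polynomial $g$ interpolate these branches with the multiplicities of $S$. Then $e^g$ satisfies the interpolation conditions and has no zeros. Replace it by a Taylor polynomial of high degree, and restore the conditions by Hermite interpolation. The correction tends to zero as the degree grows, so the result is eventually a unit.

Under the sign hypothesis we may assume $\varphi>0$ on $Z\cap\mathbb R$. The branches can then be chosen symmetric under conjugation, and all the polynomials are real. ∎

## 3. A problem on polynomials.

An instance of PARTITION consists of positive integers $s_0,\dots,s_k$, where we take $k\ge2$. It is *solvable* if $\sum_j\sigma_js_j=0$ for some signs $\sigma_j=\pm1$. Deciding solvability is NP-complete [10]. In this section we translate it into conditions on a function $p$ on $\mathcal J=[0,k+2]$. Put

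$$w_j=\frac{2^{k+3}s_j}{\binom kj},\quad w=\max_jw_j,\quad \Lambda=(k+2)^k,\quad \kappa=\frac1{2w+6},\quad \theta=\frac{\kappa}{4\Lambda},\quad n=6(k+1).$$

For $0\le j\le k$ and $i\in\{-1,0,1\}$ let $t_{j,i}=j+1+i\theta$. Given $\eta>0$, let $F$ and $C$ be the polynomials of degree less than $n$ with the following Hermite data.

| point | $F$ | $F'$ | $C$ | $C'$ |
|---|---|---|---|---|
| $t_{j,0}$ | $0$ | $1$ | $\eta(w_j-1)$ | $0$ |
| $t_{j,\pm1}$ | $\pm\eta$ | $0$ | $0$ | $-(w_j+1)$ |

Then $F=F_0+\eta F_1$ and $C=C_0+\eta C_1$, where the four polynomials on the right do not depend on $\eta$. We now fix

$$\eta=\frac{\theta}{4B},\qquad B=1+n^2(k+2)^n\big(\|F_0\|_1+\|F_1\|_1+\|C_0\|_1+\|C_1\|_1\big).$$

Thus $|F''|,|C''|\le B$ on $\mathcal J$. The intervals $I_{j,i}=[t_{j,i}-\eta,t_{j,i}+\eta]$ are disjoint and lie in the interior of $\mathcal J$. All these data are rational and computable in polynomial time.

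The table is designed so that on $I_{j,i}$ the expression $Fp-C$ is described by the local model

$$g_{j,0}(u,y)=uy-w_j+1,\qquad g_{j,\pm1}(u,y)=\pm y+(w_j+1)u.$$

**LEMMA 2.** *Let $p$ be a real $C^k$ function on $\mathcal J$ with $|p^{(k)}|\le1$. Put $y_j=p(j+1)$ and $y^*=\max_j|y_j|$. Then for all $j,i$ and all $u\in[-1,1]$,*

$$\big|\eta^{-1}(Fp-C)(t_{j,i}+\eta u)-g_{j,i}(u,y_j)\big|\le\kappa(1+y^*).\tag{3}$$

*Proof.* Let $p_0$ be the polynomial of degree less than $k$ interpolating $p$ at $1,\dots,k$. Lagrange's formula gives $|p_0'|\le k(k-1)(k+2)^{k-2}y^*\le\Lambda y^*$ on $\mathcal J$. By Rolle's theorem $(p-p_0)'$ has $k-1$ distinct zeros, so the interpolation remainder formula bounds it by $(k+2)^{k-1}$. Hence $|p'|\le\Lambda(1+y^*)$.

The point $t=t_{j,i}+\eta u$ lies within $2\theta$ of $j+1$. Therefore

$$|p(t)-y_j|\le\tfrac\kappa2(1+y^*),\qquad 1+|p(t)|\le2(1+y^*).$$

Taylor expansion of $F$ and $C$ at $t_{j,i}$ yields

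$$\big|\eta^{-1}(Fp-C)(t)-g_{j,i}(u,p(t))\big|\le\tfrac12B\eta\,(1+|p(t)|)\le\tfrac\kappa2(1+y^*).$$

Since $g_{j,i}$ is 1-Lipschitz in $y$, (3) follows. ∎

Let $L=(k+1)\Lambda w$.

**LEMMA 3.** (a) *If the instance is solvable, there is a real polynomial $p$ of degree less than $k$, with $\|p\|_1\le L$, such that $Fp-C$ has a zero in the interior of each $I_{j,i}$.*

(b) *Suppose $p$ is a real $C^k$ function on $\mathcal J$ with $|p^{(k)}|\le1$, and each $I_{j,i}$ contains a point where $Fp-C\ge-\eta$. Then the instance is solvable.*

*Proof.* Both parts use the mean value theorem for finite differences,

$$\sum_{j=0}^k(-1)^j\binom kj p(j+1)=(-1)^kp^{(k)}(\xi)\quad\text{for some }\xi\in\mathcal J.\tag{4}$$

(a) Let $\sum\sigma_js_j=0$, and let $p$ be the polynomial of degree at most $k$ with $p(j+1)=(-1)^j\sigma_jw_j$. The left side of (4) vanishes, so $\deg p<k$. Each Lagrange basis polynomial has $\|\cdot\|_1\le\Lambda$, whence $\|p\|_1\le L$.

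As $|y_j|=w_j$, the numbers $g_{j,i}(1,y_j)$ and $g_{j,i}(-1,y_j)$ have opposite signs and modulus at least 1. The error in (3) is at most $\kappa(1+w)<1$. Thus $Fp-C$ has opposite signs at the ends of $I_{j,i}$.

(b) By (3), $\max_{|u|\le1}g_{j,i}(u,y_j)\ge-1-\kappa(1+y^*)$. These maxima are $|y_j|-w_j+1$ and $\pm y_j+w_j+1$, so

$$\big||y_j|-w_j\big|\le2+\kappa(1+y^*).$$

In particular $1+y^*\le w+3+\kappa(1+y^*)$. Since $\kappa\le\frac12$, we get $1+y^*\le2w+6$, and consequently $\big||y_j|-w_j\big|\le3$. Choose signs with $(-1)^jy_j=\sigma_j|y_j|$. Then (4) gives

$$2^{k+3}\Big|\sum_j\sigma_js_j\Big|\le1+3\cdot2^k<2^{k+3}.$$

The integer $\sum\sigma_js_j$ is therefore zero. ∎

## 4. Construction of the plant.

Let $G\ge1$ be an integer, which will be the gap. Put

$$H=1+\|F\|_1+\|C\|_1,\qquad \nu=n+k,\qquad \varepsilon=\frac{\eta}{16LHG^2\,(256(k+2))^{\nu}}.\tag{5}$$

We transfer the data of section 3 to the disk by $z=\varepsilon t$. Notice that $\varepsilon\mathcal J\subset[0,\frac1{32}]$. List the intervals $\varepsilon I_{j,i}$ from left to right as $[\alpha_l,\beta_l]$, $1\le l\le3(k+1)$, and define

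$$f(z)=\frac{\varepsilon^n}{H}F(z/\varepsilon),\qquad c_0(z)=-\frac{z^\nu\varepsilon^{\nu-1}}{4LH}C(z/\varepsilon),\qquad N(z)=\prod_l(z-\alpha_l)(z-\beta_l).$$

Let $b_0$ be the polynomial of least degree with

$$b_0\equiv1\pmod{z^{2\nu}},\qquad b_0(\alpha_l)=(-1)^{l-1},\qquad b_0(\beta_l)=(-1)^l.$$

The plant is given by

$$R=\begin{bmatrix}0&b_0\\c_0&0\end{bmatrix},\qquad U=\begin{bmatrix}1&0\\f&z^\nu\end{bmatrix},\qquad V=\begin{bmatrix}z^\nu&0\\0&z^{2\nu}N\end{bmatrix}.\tag{6}$$

Its closed loops have the entries

$$\begin{aligned}a&=z^\nu K_{11},& b&=b_0+z^{2\nu}NK_{12},\\ c&=c_0+fa+z^{2\nu}K_{21},\qquad& e&=z^{2\nu}N\,(fK_{12}+z^\nu K_{22}).\end{aligned}\tag{7}$$

We record two consequences of the normalization. First,

$$|f|\le\|F\|_1/H,\qquad |c_0|\le\|C\|_1/(4H)\qquad\text{on }\overline{\mathbb D}.\tag{8}$$

Second, for any function $p$,

$$T(z)=\frac{z^\nu\varepsilon^{k-1}}{4L}\,p(z/\varepsilon)\quad\Longrightarrow\quad (c_0+fT)(z)=\frac{z^\nu\varepsilon^{\nu-1}}{4LH}\,(Fp-C)(z/\varepsilon).\tag{9}$$

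**LEMMA 4.** *If the instance is solvable, there are a real controller $K$ and a real unit $d$ with $\Phi(d,K)\le\frac34$. With complex coefficients, such $K$ and $d$ exist for every instance.*

*Proof.* (i) Take $p$ from Lemma 3(a), let $a$ be the polynomial $T$ in (9), and put $q=c_0+fa$. Since $\deg p<k$ and $\|p\|_1\le L$, we have $|a|\le\frac14$ on $\overline{\mathbb D}$. By (8), also $|q|\le\frac14$ there. By (9), $q$ has a zero $z_l$ in each $(\alpha_l,\beta_l)$.

Let $\pi_0(z)=\prod_l(1-z/z_l)$. Then $b_0/\pi_0$ is positive at $0$ and at all $\alpha_l,\beta_l$. Lemma 1 provides a real unit $u$ such that

$$b:=\pi_0u\equiv b_0\pmod{z^{3\nu}N}.$$

Put $c=q/b$, which lies in $\mathcal R$, and $e=0$. These entries have the form (7), with the stable controller

$$K_{11}=\frac a{z^\nu},\qquad K_{12}=\frac{b-b_0}{z^{2\nu}N},\qquad K_{21}=\frac{c\,(1-b)}{z^{2\nu}},\qquad K_{22}=-\frac{fK_{12}}{z^\nu}.$$

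(ii) Let $\Theta(z)=\prod_l(z-z_l)/(1-z_lz)$. Then $d=\Theta/(2b)$ is a real unit, and

$$DMD^{-1}=\begin{bmatrix}a&0\\0&0\end{bmatrix}+\begin{bmatrix}0&\Theta/2\\2q/\Theta&0\end{bmatrix}.$$

As $|\Theta|=1$ on $\mathbb T$, the norm is at most $\frac14+\frac12$.

(iii) Over the complex numbers Lemma 1 has no sign condition. The same construction therefore works for any instance with $a=0$, $q=c_0$, and $\pi_0=\Theta=1$. ∎

For the converse we first show that robustness against the real perturbations $\delta I$ bounds all eigenvalues near $z=0$. The conformal map used here is familiar from gain margin optimization [16].

**LEMMA 5.** *Let $M$ be an analytic $2\times2$ matrix function on $\mathbb D$ with $M(0)$ nilpotent. Suppose no $M(z)$ has a real eigenvalue of modulus at least $G$. Then for $|z|\le\frac1{16}$ both eigenvalues of $M(z)$ have modulus at most $G$.*

*Proof.* The map $\zeta\mapsto2G\zeta/(1+\zeta^2)$ is conformal from $\mathbb D$ onto the plane slit along $(-\infty,-G]$ and $[G,\infty)$. Let $\psi$ be its inverse. By the holomorphic functional calculus, $\psi(M(z))$ is analytic, has its eigenvalues in $\mathbb D$, and is nilpotent at $z=0$. The Schwarz lemma bounds its trace by $2|z|$ and its determinant by $|z|$.

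For $|z|\le\frac1{16}$ each of its eigenvalues $\zeta$ thus satisfies $|\zeta|^2\le\frac18|\zeta|+\frac1{16}$. Hence $|\zeta|<\frac13$, and $|2G\zeta/(1+\zeta^2)|\le\frac34G$. ∎

Let $E(z)=\frac14(a-e)^2+bc$, the square of half the difference of the eigenvalues of $M(z)$.

**LEMMA 6.** *Let $M$ be a closed loop of* (6) *with real $K$, and $T=\operatorname{tr}M$. Then $M(0)$ is nilpotent,*

$$T\equiv0\pmod{z^\nu},\qquad E\equiv c_0+fT\pmod{z^{2\nu}},$$

*and each $[\alpha_l,\beta_l]$ contains a point where $E\ge0$.*

*Proof.* By (7), $a,c,e$ vanish at 0 and $z^\nu$ divides $a$. Modulo $z^{2\nu}$ we have $e\equiv0$, $b\equiv1$, and $c\equiv c_0+fa$. This gives nilpotency and both congruences.

The real function $b$ agrees with $b_0$ at $\alpha_l$ and $\beta_l$, so it vanishes in between. There $E=\frac14(a-e)^2\ge0$, because $a$ and $e$ are real. ∎

**LEMMA 7.** *If some real controller for* (6) *achieves $\|M\|_{\mathbb RI}<G$, then the instance is solvable.*

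*Proof.* (i) By Lemmas 5 and 6, $|T|\le2G$ and $|E|\le G^2$ on $|z|\le\frac1{16}$. The analytic function $T_1=T/z^\nu$ is bounded there by $2G\,16^\nu$. Define

$$p(t)=4L\,\varepsilon^{1-k}\,T_1(\varepsilon t),\qquad t\in\mathcal J.$$

This function is real, and it is related to $T$ as in (9). Cauchy's estimate on disks of radius $\frac1{32}$ gives

$$|p^{(k)}|\le8LG\,k!\,32^k\,16^\nu\,\varepsilon\le8LG\,(256(k+2))^\nu\varepsilon\le1,$$

where we used $\nu\ge2k$ and (5).

(ii) By (8), the function $E-c_0-fT$ is bounded by $G^2+\frac14+2G\le4G^2$ on $|z|\le\frac1{16}$. It vanishes to order $2\nu$ at the origin, so

$$|(E-c_0-fT)(z)|\le4G^2(16|z|)^{2\nu}.$$

By Lemma 6, each $I_{j,i}$ contains a point $t$ with $E(\varepsilon t)\ge0$. At this point (9) and (5) yield

$$(Fp-C)(t)\ge-16LHG^2\,(256\,t)^\nu\,\varepsilon\ge-\eta.$$

Lemma 3(b) now applies. ∎

## 5. Complexity of synthesis.

We can now state the main result.

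**THEOREM 8.** *Given an instance of* PARTITION *and an integer $G\ge1$ in binary, one can compute in polynomial time $2\times2$ polynomial matrices $R,U,V$ with rational coefficients, with $U$ and $V$ invertible on $\mathbb T$, that have the following properties.*

(a) *If the instance is solvable, then $\Phi(d,K)\le\frac34$ for some $K\in\mathcal R^{2\times2}$ and some unit $d\in\mathcal R$.*

(b) *If it is not solvable, then $\|R+UKV\|_{\mathbb RI}\ge G$ for every $K\in\mathcal R^{2\times2}$.*

(c) *In both cases $\gamma_{\mathbb C}(\mathbf D)\le\frac34$.*

*Proof.* Take the plant (6). The number $\varepsilon$ has polynomial bit length, all degrees are $O(k)$, and the coefficients are obtained by rational arithmetic and Hermite interpolation in polynomial time. The zeros of $\det U$ and $\det V$ lie in $[0,\frac1{32}]$. Statements (a) and (c) follow from Lemma 4 and (2), and (b) is Lemma 7. ∎

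By approximating a value $\gamma$ within a factor $\rho$ we mean computing a number in $[\gamma,\rho\gamma]$.

**COROLLARY 9.** *Fix a block structure $\mathbf\Delta$ that does not consist of a single full block, and fix $0<\alpha<1$. For polynomial data* (1) *with rational coefficients and bit length $\ell$, it is NP-hard to decide whether $\gamma_{\mathbb R}(\mathbf\Delta)<1$. It is also NP-hard to approximate $\gamma_{\mathbb R}(\mathbf\Delta)$ within any constant factor, or within the factor $2^{\ell^\alpha}$. For $m=2$ the same holds for the infimum of $\Phi$ over real $(d,K)$.*

*Proof.* Select two coordinates that belong to different blocks, or to one repeated scalar block. The corresponding $2\times2$ principal submatrix $\Delta'$ of any $\Delta\in\mathbf\Delta$ is diagonal, and $\|\Delta'\|\le\|\Delta\|$. Place the plant (6) in these coordinates and fill the others with zeros. The enlarged closed loop $\widehat M$ satisfies $\det(I-\widehat M\Delta)=\det(I-M\Delta')$. Since also $\mathbb RI\subset\mathbf\Delta$,

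$$\|M\|_{\mathbb RI}\le\|\widehat M\|_{\mathbf\Delta}\le\Phi(d,K).$$

By Theorem 8, both optimal values are at most $\frac34$ for solvable instances and at least $G$ otherwise. This proves the claims on the decision problem and on constant factors.

Each coefficient in (6) is a number independent of $G$ times a power $\varepsilon^j$ with $|j|=O(k)$. Hence $G=2^r$, $r\ge1$, gives $\ell\le Qr$, where the integer $Q$ is polynomial in the length of the instance. Take $r=Q^j$ with a fixed integer $j\ge\alpha/(1-\alpha)$. Then $2^{\ell^\alpha}\le G$, and an approximation within this factor separates the two cases. ∎

*Remarks.* (i) The substitution $z=(1-s)/(1+s)$ transfers these results to continuous time. For $m=2$ the control and measurement channels are then invertible on the imaginary axis and at infinity, so the hardness does not come from a singular $H_\infty$ problem.

(ii) Lemma 7 uses only that $K$ is analytic on $\mathbb D$ and real on the real axis. Real time-invariant controllers of infinite order therefore do not help in case (b).

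(iii) The data have polynomially many digits, and the zeros of the plant are tightly clustered. We make no claim of strong NP-hardness. Nor do we bound the order of the controller in case (a) by a polynomial. The theorem concerns the optimal value over all orders.

## 6. Global optimality of critical points.

We return to arbitrary $R,U,V\in\mathcal R^{2\times2}$. Call a real pair $(d,K)$ *critical* if the right derivative of

$$\tau\mapsto\Phi\big((1+\tau h)d,\ K+\tau K'\big)$$

at $\tau=0$ is nonnegative for all $h\in\mathcal R$ and $K'\in\mathcal R^{2\times2}$. This is stronger than criticality within one finitely parametrized family, which is what [3] provides. It says that the convex first order model of $\Phi$ offers no descent in directions of any order.

We begin with two elementary facts.

**LEMMA 10.** (a) *Suppose a real affine map from a closed planar disk to $\mathbb C$ has no zero on the boundary and has winding number 0 along it. Then it has no zero in the disk.*

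(b) *Let $\Sigma$ be a compact set of pairs $(z,W)$ with $z\in\mathbb T$. Let $O(z,W)$ be real intervals such that $\{(z,W,x):x\in O(z,W)\}$ is open in $\Sigma\times\mathbb R$. If for each $z$ the intervals $O(z,W)$ have a common point, then there is a complex polynomial $g$ with $\operatorname{Re}g(z)\in O(z,W)$ on $\Sigma$.*

*Proof.* (a) Suppose there is an interior zero. If the linear part is singular, a line of zeros reaches the boundary. Otherwise the winding number is $\pm1$.

(b) By compactness, a constant that is admissible at $z$ is admissible nearby. A partition of unity gives an admissible continuous function on $\mathbb T$, which we approximate uniformly by the real part of a polynomial. ∎

Now let $M$ be a real closed loop with $\|M\|_\infty=1$, and suppose $b$ and $c$ have no common zero in $\overline{\mathbb D}$. Choose $u,v\in\mathcal R$ with $bu+cv=1$, and put

$$S=\begin{bmatrix}0&v\\u&0\end{bmatrix},\qquad\Pi=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

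Let $\mathcal A$ be the compact set of pairs $(z,W)$ with $z\in\mathbb T$, $W\succeq0$, $\operatorname{tr}W=1$, and $M(z)^*M(z)W=W$. By the usual rule for differentiating a maximum, the derivative of $\|\cdot\|_\infty$ at $M$ in a direction $Y$ is

$$\max_{(z,W)\in\mathcal A}\operatorname{Re}\operatorname{tr}\big(WM(z)^*Y(z)\big).\tag{10}$$

Below, functions are evaluated at $z$. The effect of the scaling is measured by the real number

$$\lambda(z,W)=\operatorname{tr}\big(WM^*(\Pi M-M\Pi)\big)=\operatorname{tr}\big(W(M^*\Pi M-\Pi)\big).$$

Let $\Sigma$ be the subset of $\mathcal A$ where $\lambda=0$. For $A\in\mathbb C^{2\times2}$ define

$$\chi(z,W,A)=\operatorname{tr}\Big(WM^*\big(A-M-\det(A-M)\,S\big)\Big).$$

In particular $\chi(z,W,rM)=-(1-r)+O((1-r)^2)$ as $r\to1$, uniformly on $\Sigma$. We fix $r\in(0,1)$ such that

$$\operatorname{Re}\chi(z,W,rM(z))<0\quad\text{on }\Sigma.\tag{11}$$

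**LEMMA 11.** *If $(z,W)\in\Sigma$ and $\mu_{\mathbf D}(A)<1$, then $\chi(z,W,A)\ne0$.*

*Proof.* (i) Suppose $W=xx^*$ and put $y=Mx$. Then $x,y$ are unit vectors and $M^*y=x$. The condition $\lambda=0$ reads $|y_1|=|x_1|$, so $x=\Delta y$ for a unitary diagonal $\Delta$. Consequently $y$ is a right and a left null vector of $I-M\Delta$, and

$$\operatorname{adj}(I-M\Delta)=\omega\,yy^*$$

for some scalar $\omega$. Computing from the entries, we find

$$\omega\,y^*Sx=\operatorname{tr}\big(\operatorname{adj}(I-M\Delta)\,S\Delta\big)=(bu+cv)\det\Delta=\det\Delta.$$

For $2\times2$ matrices, $\det(X-Y)=\det X-\operatorname{tr}(\operatorname{adj}(X)Y)+\det Y$. With $X=I-M\Delta$ and $Y=(A-M)\Delta$ this gives

$$\det(I-A\Delta)=-\omega\,y^*(A-M)x+\det(A-M)\det\Delta=-\omega\,\chi(z,W,A).$$

The left side is nonzero because $\mu_{\mathbf D}(A)<1$.

(ii) Suppose $W$ has rank 2. Then $M(z)$ is unitary, and the fiber of $\mathcal A$ over $z$ is a three-dimensional ball with center $I/2$. Its boundary consists of the matrices of rank 1. Since $M(z)$ is not diagonal, $M^*\Pi M-\Pi$ is a nonzero matrix with trace zero. The fiber of $\Sigma$ is therefore an equatorial disk.

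On this disk $\chi$ is real affine in $W$, and by (i) it has no zero on the boundary. Its winding number is constant as $A$ varies in the star-shaped set $\{\mu_{\mathbf D}<1\}$. By (11) that number is 0, so Lemma 10(a) applies. ∎

**THEOREM 12.** *Let $m=2$ and let $(d,K)$ be a real pair that is critical in the above sense. Suppose the off-diagonal entries of $R+UKV$ have no common zero in $\overline{\mathbb D}$. Then*

$$\Phi(d,K)=\gamma_{\mathbb R}(\mathbf D)=\gamma_{\mathbb C}(\mathbf D).$$

*In particular $(d,K)$ is a global minimizer of $\Phi$.*

*Proof.* (i) The case $\Phi(d,K)=0$ is trivial. Absorbing $D$ and a constant factor into the data, we may assume $d=1$ and $\|M\|_\infty=1$. By (2) it suffices to exclude a complex closed loop $M_1=R+UK_1V$ with $\|M_1\|_{\mathbf D}<1$. Suppose there is one, and let

$$Y_0=M_1-M-\det(M_1-M)\,S=U\big[K_1-K-\det(K_1-K)\operatorname{adj}(U)\,S\operatorname{adj}(V)\big]V.$$

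Put $\chi_1(z,W)=\chi(z,W,M_1(z))=\operatorname{tr}(WM^*Y_0)$.

(ii) The segments from $rM(z)$ to $0$ and from $0$ to $M_1(z)$ stay in $\{\mu_{\mathbf D}<1\}$. By Lemma 11 and (11), $-\chi_1$ is homotopic on $\Sigma$, through functions without zeros, to a function with positive real part. It therefore has a continuous argument $\vartheta$ on $\Sigma$.

For fixed $z$ the fiber of $\Sigma$ is convex, and its image under $-\chi_1$ is a compact convex set not containing 0. Hence $\vartheta(z,\cdot)$ ranges over an interval of length less than $\pi$. Lemma 10(b) gives a polynomial $g$ with $|\vartheta-\operatorname{Re}g|<\pi/2$ on $\Sigma$. A polynomial $t$ close enough to $e^{-ig}$ then satisfies

$$\operatorname{Re}(t\chi_1)<0\quad\text{on }\Sigma.$$

(iii) For fixed $z$, the image of the fiber of $\mathcal A$ under $(\lambda,\operatorname{Re}(t\chi_1))$ is compact and convex, and it misses the ray $\{0\}\times[0,\infty)$. Strict separation gives $x_1\in\mathbb R$ and $x_2\ge0$ with $x_1\lambda+x_2\operatorname{Re}(t\chi_1)<0$ on the fiber. By compactness we may take $x_2>0$, and then $x_2=1$. Lemma 10(b) now yields a polynomial $h$ with

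$$\operatorname{Re}(t\chi_1)+\lambda\operatorname{Re}h<0\quad\text{on }\mathcal A.$$

This says that (10) is negative for $Y=tY_0+h(\Pi M-M\Pi)$.

(iv) Expression (10) is sublinear in $Y$. As $M$ is real, it is also invariant under $Y\mapsto Y^\sharp$. It is thus negative for $(Y+Y^\sharp)/2$, which has the form $UK'V+h'(\Pi M-M\Pi)$ with real $K'$ and $h'$. This is the derivative of the scaled closed loop in the direction $(h',K')$, which contradicts criticality. ∎

*Remark.* Winding number proofs of global optimality go back to Lempert's stationary disks [12], and related ideas were developed for $H_\infty$ optimization with smooth hypoconvex constraints in [19]. Lemma 11 and Lemma 13 below are close to Zwonek's theorem [22] that the tetrablock is $\mathbb C$-convex. That domain is the image of $\{\mu_{\mathbf D}<1\}$ under $A\mapsto(A_{11},A_{22},\det A)$.

## 7. Plants with at most one real zero.

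We call the zeros of $\beta=\det U\det V$ in $\overline{\mathbb D}$ the unstable zeros of the plant. The plant (6) has many real ones. We now show that a gap between $\gamma_{\mathbb R}(\mathbf D)$ and $\gamma_{\mathbb C}(\mathbf D)$ requires at least two.

For $A\in\mathbb C^{2\times2}$ let

$$p_A(\delta)=1-A_{11}\delta_1-A_{22}\delta_2+\delta_1\delta_2\det A.$$

Then $\mu_{\mathbf D}(A)<1$ if and only if $p_A$ has no zero in $\overline{\mathbb D}^2$.

**LEMMA 13.** *If $\mu_{\mathbf D}(A)<1$ and $\mu_{\mathbf D}(\tilde A)<1$, then a continuous argument of $p_A/p_{\tilde A}$ on $\overline{\mathbb D}^2$ ranges over an interval of length less than $2\pi$.*

*Proof.* Write $p_A=x-\delta_2y$ and $p_{\tilde A}=\tilde x-\delta_2\tilde y$, with $x,y,\tilde x,\tilde y$ affine in $\delta_1$. The hypothesis means $|y|<|x|$ and $|\tilde y|<|\tilde x|$ on $\overline{\mathbb D}$. Hence $\varphi=x\overline{\tilde x}-y\overline{\tilde y}$ has no zero in $\overline{\mathbb D}$, and its winding number along $\mathbb T$ is 0.

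On $\mathbb T$ the function $\varphi$ agrees with a real affine map. By Lemma 10(a), the image of $\overline{\mathbb D}$ under that map is a compact convex set not containing 0. So $\operatorname{Re}(\bar\zeta\varphi)>0$ on $\mathbb T$ for some $|\zeta|=1$. Expanding the squares, we obtain

$$|x+s\zeta\tilde x|>|y+s\zeta\tilde y|\quad\text{on }\mathbb T\text{ for all }s\ge0.$$

By continuity in $s$, the function $x+s\zeta\tilde x$ has no zero in $\overline{\mathbb D}$. The maximum principle extends the inequality to $\overline{\mathbb D}$. Thus $p_A+s\zeta p_{\tilde A}$ has no zero in $\overline{\mathbb D}^2$, and $p_A/p_{\tilde A}$ omits a ray from the origin. ∎

**THEOREM 14.** *Let $m=2$ and suppose $\det U\det V$ vanishes at no more than one point of $[-1,1]$. Then $\gamma_{\mathbb R}(\mathbf D)=\gamma_{\mathbb C}(\mathbf D)$.*

*Proof.* By homogeneity it suffices to turn a complex closed loop $M=R+UKV$ with $\|M\|_{\mathbf D}<1$ into a real one with the same property.

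(i) On $\mathbb T\times\overline{\mathbb D}^2$ let $\vartheta(z,\delta)$ be the continuous argument of $p_{M(z)}/p_{M^\sharp(z)}$ that vanishes at $\delta=0$. It satisfies $\vartheta(\bar z,\bar\delta)=\vartheta(z,\delta)$. The midpoint of its range over $\delta$ is therefore continuous in $z$ and invariant under conjugation. Approximating this midpoint and using Lemma 13, we find a real polynomial $g$ with $|\vartheta+2\operatorname{Re}g|<\pi$. It follows that $e^{ig}p_M+e^{-ig}p_{M^\sharp}$ has no zero on $\mathbb T\times\overline{\mathbb D}^2$.

Taking $\delta=0$ shows $|\operatorname{Re}g|<\pi/2$ on $\mathbb T$, hence on $\overline{\mathbb D}$, so $\cos g$ has no zero there. Divide by $2\cos g$ and approximate $\tan g$ by a real polynomial $t$. With $\xi=(1+it)/2$, the function

$$\xi p_M+(1-\xi)p_{M^\sharp}=p_{M_0}+\beta r\,\delta_1\delta_2\tag{12}$$

has no zero on $\mathbb T\times\overline{\mathbb D}^2$. Here $M_0=\xi M+(1-\xi)M^\sharp$ is a real closed loop, and $r=\xi(1-\xi)\det(K-K^\sharp)$ belongs to $\mathcal R$. It remains to find a real closed loop with the diagonal of $M_0$ and with determinant $\det M_0+\beta r$.

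(ii) In the principal ideal domain $\mathcal R$, let $g_0$ be a greatest common divisor of $R_{21}$ and the four products $U_{2i}V_{j1}$. Then $g_0$ divides $\beta$. The off-diagonal entries of $M_0$ can be written $b$ and $c=g_0c_1$.

The five functions just listed, divided by $g_0$, have no common zero in $\overline{\mathbb D}$. By adding an arbitrarily small real constant matrix to the controller of $M_0$, we may therefore assume that $c_1$ and $\beta$ have no common zero in $\overline{\mathbb D}$. We keep $r$ fixed, and the right side of (12) remains free of zeros.

(iii) The sign condition of Lemma 1 is vacuous for $S=\beta$. So there is a real unit $u\equiv c_1\pmod\beta$. Let $\widehat M$ arise from $M_0$ by replacing $b,c$ with

$$\hat b=\frac{bc_1-r\beta/g_0}{u},\qquad\hat c=g_0u.$$

Then $\hat b\hat c=bc-\beta r$, so $p_{\widehat M}$ is the right side of (12), and $\|\widehat M\|_{\mathbf D}<1$.

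Finally, $\beta$ divides $\hat c-c$, and $\beta/g_0$ divides $\hat b-b$. In

$$U^{-1}(\widehat M-M_0)V^{-1}=\beta^{-1}\operatorname{adj}(U)\,(\widehat M-M_0)\operatorname{adj}(V),$$

the difference $\hat b-b$ is multiplied only by the products $\pm U_{2i}V_{j1}$, which are divisible by $g_0$. This matrix thus lies in $\mathcal R^{2\times2}$, and $\widehat M$ is a real closed loop. ∎

## 8. Examples.

Fix $0<\rho<1$ and let

$$R=z\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad V=I.$$

For any $U$ we have $\Phi(1,0)=1$, and the off-diagonal entries of this closed loop share the zero $z=0$.

### 8.1. Two real zeros.

Let $U=(z^2-\rho^2)I$. We show that $\gamma_{\mathbb C}(\mathbf D)=\rho$ and $\gamma_{\mathbb R}(\mathbf D)=1$. Theorem 14 therefore fails with two real zeros, by an arbitrarily large factor.

Every closed loop has the eigenvalues $\pm i\rho$ at $z=\rho$, so $\gamma_{\mathbb C}(\mathbf D)\ge\rho$. Lemma 1 gives a complex unit $b\equiv z\pmod{z^2-\rho^2}$. The choice $a=e=0$, $c=-\rho^2/b$, $d=\rho/b$ achieves $\Phi=\rho$.

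Now let $M$ be a real closed loop and $\gamma=\|M\|_{\mathbf D}$. With $E$ as in section 4, the function $g=E/\gamma^2$ is bounded by 1 on $\mathbb D$. It takes the value $-x$ at $\pm\rho$, where $x=\rho^2/\gamma^2$. Since $b(\pm\rho)=\pm\rho$, there is $z_0\in(-\rho,\rho)$ with $b(z_0)=0$, and so $g(z_0)\ge0$. In particular $g$ is not constant and $x<1$. The Schwarz lemma gives

$$x\le\frac{g(z_0)+x}{1+xg(z_0)}\le\frac{\rho^2-z_0^2}{1-\rho^2z_0^2}\le\rho^2.$$

Hence $\gamma\ge1$.

### 8.2. A critical point that is not optimal.

Let $U=(z^2+\rho^2)I$. Lemma 1 now gives a real unit $b\equiv z\pmod{z^2+\rho^2}$. The real choice $a=e=0$, $c=\rho^2/b$, $d=\rho/b$ achieves $\Phi=\rho$.

Nevertheless $(d,K)=(1,0)$ is critical. Its closed loop $M=R$ is unitary on $\mathbb T$, so $(z,I/2)\in\mathcal A$ for every $z\in\mathbb T$. For a direction $Y=UK'+h(\Pi M-M\Pi)$ we have

$$\tfrac12\operatorname{tr}(M^*Y)=\bar z\,(z^2+\rho^2)\,q(z)$$

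with some $q\in\mathcal R$. Multiplying by the positive weight $|z^2+\rho^2|^{-2}$ gives $zq(z)/(1+\rho^2z^2)$, whose mean over $\mathbb T$ is zero. The maximum (10) is therefore nonnegative. Thus the hypothesis on common zeros in Theorem 12 cannot be omitted.
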